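# The Curse of Depth in First-Order Deep P-Splines: Oracle Rates, a Tuning Jump, and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A P-spline is fitted with a generous number of knots, and a difference penalty is trusted to do the smoothing. Deep P-splines apply this rule in every layer of a network. This study asks whether the rule survives composition. We consider global minimizers with first-order differences, $L\ge3$ spline layers, bounded width, dense knots and no unpenalized linear layer. The criterion is in-sample squared error under Gaussian noise on a regular design. For every bounded target with non-vanishing sample variance, the error is at least of order $n^{-4/(2^L-1)}$, even if an oracle chooses all the smoothing parameters. For width one and a target with a positive Lipschitz derivative, such as a straight line, the oracle error has the exact order $n^{-3/(2^L-1)}$. In that case the error jumps to order one within a constant factor of the best smoothing level. Ordering the spline coefficients of the hidden layers removes both effects at width one. The problem then becomes convex, the rate over a Sobolev ball is $n^{-2/3}$ at every depth, and $\log_2\log n$ layers suffice for the minimax rate over a total variation ball.

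*Keywords:* Difference penalty; Knot selection; Smoothing parameter selection; Kolmogorov–Arnold networks; Lower bounds

## 1 Introduction

P-splines (Eilers and Marx, 1996) are popular largely because they make knot selection unnecessary. Once there are enough knots, the smoothing parameter alone governs the fit (Li and Ruppert, 2008). Hung, Lin and Calhoun (2025) carry this idea to neural networks. Their Deep P-Spline (DPS) composes B-spline layers and gives each layer its own difference penalty and smoothing parameter. They report that the error is insensitive to the number of knots. Their convergence bound, however, contains that number as a factor, so it says nothing when knots are plentiful.

This leaves a basic question. *If every layer has plenty of knots and all smoothing parameters are chosen perfectly, how accurate is a deep P-spline?* We answer it for first-order differences. This is one of the two standard orders in DPS, and it is the difference penalty offered by the usual software for Kolmogorov–Arnold networks (see Bagrow, 2026). It is also the only order that cannot be evaded by rescaling the layers, as Section 2.1 explains.

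The known rates for related estimators suggest that depth is harmless (Table 1). Horowitz and Mammen (2007) obtain the univariate rate for nested additive models by penalizing derivatives of order at least two. Liu, Chatzi and Lai (2025) obtain it by balancing the number of knots against the sample size. The closest result is that of Chen, Zhong and Ma (2026), who study the same layer-wise objective with kernel norms. Under their regularity assumptions, depth changes the constant in the rate but not the exponent.

| Literature | Regularization | Type of result | Exponent depends on depth |
|---|---|---|---|
| Horowitz and Mammen (2007) | Derivatives of order $\ge2$ | Minimax rate | No |
| Liu et al. (2025) | Number of knots | Minimax rate | No |
| Chen et al. (2026) | Layer-wise kernel norms | Upper bound | No |
| This paper | Layer-wise first differences | Lower bound for each target and tuning | Yes, as $2^{-L}$ |

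*Table 1: Convergence results for compositions of learned univariate functions.*

We show that with first-order differences the exponent is of order $2^{-L}$. The results concern global minimizers and in-sample error in the model of Section 2, with $L\ge3$.

1. For bounded width, no tuning gives an error below order $n^{-4/(2^L-1)}$ (Theorem 3.1). The order $n^{-2/2^L}$ is attainable when the target is itself such a network (Theorem 3.2).
2. For width one and targets with a positive Lipschitz derivative, the best error has exact order $n^{-3/(2^L-1)}$, and the regularization path jumps (Theorem 3.3). Another smooth target attains $n^{-4/(2^L+1)}$, so the numerator 4 above is best possible (Theorem 3.4).
3. For width one, monotone hidden layers restore the rate $n^{-2/3}$ and turn depth into a source of local adaptivity (Theorem 4.1).

Several earlier ideas are related. Hölder exponents below one multiply under composition. This drives the minimax rates of Schmidt-Hieber (2020), and Mohammadigohari (2026) notes the square-root loss per layer for compositions of the first-order Sobolev functions used here. Least squares can also be suboptimal over large classes (Birgé and Massart, 1993). Those statements describe the worst member of a class, whereas ours apply to a straight line. Kur and Rakhlin (2021) bound the error of least squares from below at every target in a fixed convex class. Here the problem is nonconvex, and the amount of regularization may be chosen with knowledge of both the data and the truth. To our knowledge, the oracle rates and the jump are new.

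Section 2 defines the estimator and reduces its $L$ smoothing parameters to one. Section 3 gives the convergence rates, Section 4 the remedy, and Section 5 some open problems. The proofs are in Appendices A to E.

## 2 Model and Penalty

### 2.1 Deep P-Splines with Dense Knots

We observe $y_i=f_0(x_i)+\epsilon_i$ for $i=1,\dots,n$, where the $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$. The point $x_i\in[0,1]^d$ has first coordinate $i/n$, as in an equispaced or Latin hypercube design. Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$, identifying a function with its values at the design points.

A network has $L$ spline layers and widths $p_0=d,\ p_1,\dots,p_{L-1},\ p_L=1$, all at most a fixed number $W$. Its neurons are
$$
h_{0,k}(x)=x^{(k)},\qquad h_{\ell,j}=\sum_{k=1}^{p_{\ell-1}}g_{\ell jk}(h_{\ell-1,k}),\qquad f=h_{L,1}.
$$
We call the functions $g_{\ell jk}$ *edges*. A *chain* is a network with $W=1$, so that $f=g_L\circ\dots\circ g_1$.

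In a DPS each edge is a spline $g=\sum_mw_mB(\cdot/\delta-m)$, where $B$ is the centred cardinal B-spline of degree $D\ge1$ and $\delta$ is the knot spacing. Its first-order difference penalty and the dense-knot limit of that penalty are
$$
\mathcal E_\delta(g)=\delta^{-1}\sum_m(w_{m+1}-w_m)^2,\qquad \mathcal E(g)=\int_{\mathbb R}g'(t)^2\,dt .
$$
For $\lambda\in(0,\infty)^L$ the objective is
$$
\|y-f\|_n^2+\sum_{\ell=1}^L\lambda_\ell E_\ell,\qquad E_\ell=\sum_{j,k}\mathcal E(g_{\ell jk}).\tag{1}
$$
We call $E_\ell$ the *energy* of layer $\ell$. A *fit* $\hat f$ is the output of a global minimizer of (1) over absolutely continuous edges. A *spline fit* uses spline edges and $\mathcal E_\delta$ instead. A fit of either kind is *confined* if the minimization requires all hidden neurons to take values in $[0,1]$.

The model of Hung et al. also allows fixed activations, unpenalized linear layers and higher-order differences. We take the activations to be the identity. The other two features make the penalty degenerate unless they are normalized:

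- With a free output weight, one can shrink all the spline layers and enlarge that weight.
- Differences of order two or more do not charge for linear edges. Any first-layer spline can then be multiplied by a small number, passed through identity layers and restored by the last layer, at arbitrarily small cost.

### 2.2 Reduction to One Smoothing Parameter

Throughout the paper,
$$
\theta=\frac1{2^L-1},\qquad q=\frac{2\theta}{1+\theta}=2^{1-L},\qquad \omega_\ell=2^{\ell-1}\theta .
$$
The weights $\omega_\ell$ sum to one. Define
$$
\tau=\prod_{\ell=1}^L(\lambda_\ell/\omega_\ell)^{\omega_\ell},\qquad G=\prod_{\ell=1}^LE_\ell^{\omega_\ell}.
$$

**Proposition 2.1.** *Fix the data and $\lambda$.*

*(a) A fit exists. If $\delta\to0$, any sequence of spline networks whose objective is within $o(1)$ of its infimum has a subsequence whose outputs converge uniformly to a fit.*

*(b) The fits are exactly the outputs of the networks that minimize $\|y-f\|_n^2+\tau G$. In particular, they depend on $\lambda$ only through $\tau$.*

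Appendix A contains the proof. By (b), tuning each layer separately offers nothing beyond a common smoothing parameter when the knots are dense and the hidden values are unrestricted.

## 3 Convergence Rates under Optimal Tuning

### 3.1 Networks of Bounded Width

An edge of unit energy can stretch an interval of length $h$ to length $\sqrt h$. At bounded cost, the first layer can therefore store all $n$ residuals at amplitude $1/n$, and each later layer can take a square root of that amplitude. Only a heavy penalty prevents this, and a heavy penalty biases the fit.

**Theorem 3.1.** *Suppose that $|f_0|\le M$ and that the values $f_0(x_i)$ have standard deviation at least $v_0>0$ for all large $n$.*

*(a) There is $c=c(\sigma,M,v_0,W)>0$ such that, with probability tending to one,*
$$
\|\hat f-f_0\|_n^2\ge c\,n^{-4/(2^L-1)}
$$
*simultaneously for all $L\ge3$, all widths at most $W$, all $\lambda$ and all fits.*

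*(b) The same holds for confined fits.*

*(c) For fixed $L\ge3$, the same holds for confined spline fits with $\lambda_1=\dots=\lambda_L$ and $1/\delta\ge2(D+1)n$, with $c$ depending also on $L$.*

The bound is simultaneous in $\lambda$, so it covers every data-driven choice of the smoothing parameters. In (a) and (b), no choice is consistent once $2^L\ge\log n$. Part (c) shows that the effect is already present with $O(n)$ knots per edge. The next result shows that the order $2^{-L}$ of the exponent is correct.

**Theorem 3.2.** *Fix $L\ge3$ and the widths, and let $f_0$ be the output of such a network with finite energies. If $\tau=n^{-2/2^L}$, then every fit satisfies $\|\hat f-f_0\|_n^2=O_p(n^{-2/2^L})$.*

Both theorems are proved in Appendix B. Neither exponent involves the input dimension.

### 3.2 The Exact Rate for Chains

For chains we can follow the error along the whole regularization path.

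**Theorem 3.3.** *Consider chains of fixed depth $L\ge3$, and let $f_0'$ be positive and Lipschitz on $[0,1]$. Write $\tau=\kappa n^{-2\theta}$. There are positive constants $c$, $C$ and $\kappa_0<\kappa_1$ such that, with probability tending to one, the following hold for all $\lambda$ and all fits.*

*(a) If $\kappa\le\kappa_0$, then $\|\hat f-f_0\|_n^2\ge c$.*

*(b) If $\kappa_0\le\kappa\le\kappa_1$, then either $\|\hat f-f_0\|_n^2\ge c$ or $cn^{-3\theta}\le\|\hat f-f_0\|_n^2\le Cn^{-3\theta}$.*

*(c) If $\kappa\ge\kappa_1$, then $c\min(\tau,1)^{3/2}\le\|\hat f-f_0\|_n^2\le C\min(\tau,1)^{3/2}$.*

*In particular,*
$$
\inf_{\lambda,\,\hat f}\|\hat f-f_0\|_n^2\asymp n^{-3/(2^L-1)} .
$$

The term $\tau^{3/2}$ is a bias caused by flattening the two ends of the curve. A target that is already flat at both ends comes closer to the limit in Theorem 3.1.

**Theorem 3.4.** *Consider chains of fixed depth $L\ge3$, and let $f_0'(x)=\exp\{-1/(x(1-x))\}$. If $\tau=n^{-2/(2^L+1)}$, then every fit satisfies $\|\hat f-f_0\|_n^2=O_p(n^{-4/(2^L+1)})$.*

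The proofs are in Appendix D and use a description of the penalty from Appendix C. Table 2 lists the exponents. For comparison, a single spline layer attains at least $2/3$ on these targets.

| $L$ | Attainable for network targets | Exact for a chain on a straight line | Never exceeded |
|---|---|---|---|
| 3 | 1/4 | 3/7 | 4/7 |
| 4 | 1/8 | 1/5 | 4/15 |
| 5 | 1/16 | 3/31 | 4/31 |
| 6 | 1/32 | 1/21 | 4/63 |

*Table 2: The exponent $\gamma$ in the squared error $n^{-\gamma}$, from Theorems 3.2, 3.3 and 3.1.*

### 3.3 Consequences for Tuning

Theorem 3.3 does not describe the usual smooth trade-off between bias and variance. Choose one fit for each $\tau$. The error is at least $c$ at $\kappa_0$ and is $O(n^{-3\theta})$ at $\kappa_1$, and (b) excludes all intermediate values. The path therefore has a discontinuity of order one, located within a constant factor of the best $\tau$.

The single-layer choice $\lambda_\ell\asymp n^{-2/3}$ lies in regime (a) and is inconsistent. The generalized cross-validation score of Hung et al. does not detect this regime. It measures complexity by the trace of a projection onto the last hidden layer, which is at most $W$, so it ranks candidates by residual error up to a factor $1+o(1)$. Appendix D shows that fits in regime (a) have $\|y-\hat f\|_n^2\le3\sigma^2/16$. If such a fit is among the candidates, the selected fit has error bounded away from zero with probability tending to one.

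## 4 Overcoming the Curse of Depth

The mechanism of Section 3 needs a hidden layer that folds, so that many observations can share one steep piece of a later edge. Call a chain *ordered* if $g_1,\dots,g_{L-1}$ are nondecreasing. For splines, it is enough to order the coefficients. The last layer is unrestricted, so the output need not be monotone.

**Theorem 4.1.** *Let $L\ge1$, and let $\hat f$ minimize (1) over ordered chains.*

*(a) The vector of fitted values is the unique minimizer of the strictly convex function*
$$
\|y-v\|_n^2+\tau Q(v),\qquad Q(v)=n^{\theta}\sum_{i=1}^{n-1}|v_{i+1}-v_i|^{1+\theta}.
$$

*(b) If $f_0$ is absolutely continuous with $\int_0^1f_0'^2\le1$, and $\tau=8\sigma n^{-2/3}$, then $\mathbf E\|\hat f-f_0\|_n^2\le Cn^{-2/3}$.*

*(c) There is $\tau=\tau(n,L,\sigma)$ such that $\mathbf E\|\hat f-f_0\|_n^2\le Cn^{-2/(3+2^{1-L})}$ for every $f_0$ of total variation at most one.*

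*The constant $C$ depends only on $\sigma$.*

Appendix E contains the proof. Over a total variation ball, the minimax rate is $n^{-2/3}$ and linear smoothers achieve only $n^{-1/2}$ (Donoho and Johnstone, 1998). The bound in (c) beats the linear rate from $L=2$ on. It is $O(n^{-2/3})$ once $2^L\ge\log n$, a depth at which unrestricted chains are inconsistent for every tuning.

Hung et al. present difference penalties as an alternative to total variation penalties. Part (a) shows that ordered layers connect the two, since $Q$ tends with depth to the total variation penalty of Mammen and van de Geer (1997). Quadratic penalties on factors are known to induce $\ell_p$ penalties in other models (Hoff, 2017), and Zhang and Wang (2023) use this effect to obtain local adaptivity for ReLU networks.

## 5 Conclusion and Future Works

First-order difference penalties do not by themselves replace knot selection in a deep network. With dense knots and bounded width, the best convergence exponent is of order $2^{-L}$, even for very simple targets. For chains and smooth targets with positive derivative we found the exact rate and a jump in the regularization path. Ordering the hidden coefficients of a chain restores the univariate rate.

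Several questions remain. For width two or more, Theorems 3.1 and 3.2 determine the exponent only up to a factor of about two, and we have not treated unrestricted networks with $L=2$. Our results concern global minimizers and in-sample error, and a training algorithm that stops early may behave differently. An analogue of Theorem 4.1 for several inputs would also be useful, because a sum of monotone edges can still give distant observations the same hidden value.

## Appendix A: Proof of Proposition 2.1

**Spline facts.** The derivative of a spline is $\delta^{-1}\sum_m(w_{m+1}-w_m)\tilde B_m$, where the $\tilde B_m$ are nonnegative, sum to one and have integral $\delta$. Jensen's inequality gives $\mathcal E\le\mathcal E_\delta$.

Conversely, for $\mathcal E(g)<\infty$ let $S_\delta g$ be the spline with $w_m=g(m\delta)$. Cauchy–Schwarz gives $\mathcal E_\delta(S_\delta g)\le\mathcal E(g)$. The spline $S_\delta g$ takes values in the range of $g$ and converges uniformly to $g$ as $\delta\to0$. It equals $g$ at $t$ whenever $g$ is affine within distance $(D+1)\delta/2$ of $t$.

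**Oscillation.** Let $o_\ell$ be the largest oscillation (maximum minus minimum on $[0,1]^d$) of a neuron in layer $\ell$, so that $o_0=1$. Since $|g(s)-g(t)|^2\le\mathcal E(g)|s-t|$, Cauchy–Schwarz gives
$$
o_\ell^2\le WE_\ell\,o_{\ell-1}.\tag{2}
$$

**Part (a).** We may translate a hidden neuron if we compensate in its outgoing edges, and we may move constants among the edges that enter one neuron. Every network can thus be written as $f(0)$ plus a *centred* network with the same energies, in which all edges vanish at $0$.

Along a sequence with bounded objective, the energies are bounded, and so is $f(0)$ by (2). By the Arzelà–Ascoli theorem, the centred edges converge locally uniformly along a subsequence. The functional $\mathcal E$ is lower semicontinuous, so the objective (1) of the limit is at most the lower limit of the objectives. This proves existence. The same argument gives existence for the confined problems, with one bounded intercept per neuron in place of the translations.

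The argument also applies to spline networks as $\delta\to0$, because $\mathcal E\le\mathcal E_\delta$. Applying $S_\delta$ to the edges of a fit shows that the spline infima are at most the minimum of (1) plus $o(1)$. Hence the limit is a fit.

**Part (b).** The weighted arithmetic–geometric mean inequality gives $\sum_\ell\lambda_\ell E_\ell\ge\tau G$. If $G=0$, the output is constant and can be produced at no cost.

Let $G>0$. Multiply the neurons of hidden layer $\ell$ by $b_\ell>0$, compensate in the next layer, and put $b_0=b_L=1$. The output is unchanged, and
$$
E_\ell\ \mapsto\ b_\ell^2E_\ell/b_{\ell-1}.\tag{3}
$$
Since $\omega_{\ell+1}=2\omega_\ell$, the product $G$ is unchanged. Choose $b_1,\dots,b_{L-1}$ in turn so that $\lambda_\ell E_\ell=\omega_\ell\tau G$ for $\ell<L$. The identity $\prod_\ell(\lambda_\ell E_\ell/\omega_\ell)^{\omega_\ell}=\tau G$ gives the same equality for $\ell=L$. The penalty is then $\tau G$. ∎

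## Appendix B: Proofs of Theorems 3.1 and 3.2

Write $u=\hat f-f_0$.

### B.1 Proof of Theorem 3.1

Let $K=M+2\sigma+1$, and let $\tilde y_i$ be $y_i$ clipped to $[-K,K]$. Then $|y_i-\tilde y_i|\le(|\epsilon_i|-2\sigma)_+$, whose second moment is below $0.02\sigma^2$. With probability tending to one,
$$
\tfrac34\sigma\le\|\epsilon\|_n\le2\sigma,\qquad|\langle\epsilon,f_0\rangle_n|\le n^{-1/3},\qquad\|y-\tilde y\|_n^2\le\sigma^2/16.\tag{4}
$$
We work on this event, which does not involve the architecture or $\lambda$.

**Step 1: a cheap interpolant.** Put $\alpha_\ell=(2^{L-\ell}-1)\theta$. Then
$$
\alpha_0=1,\qquad\alpha_L=0,\qquad\alpha_{\ell-1}-2\alpha_\ell=\theta.\tag{5}
$$
Given $m_1,\dots,m_{L-1}>0$, put $m_0=1$, $m_L=2K$ and $r_\ell=m_\ell n^{-2\alpha_\ell}$. Use one path from the first input to the output, and set all other edges to zero.

- The first edge equals $r_1(\tilde y_i+K)/(2K)$ within distance $1/(4n)$ of $i/n$. It is linear between these intervals and constant beyond them.
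- For $\ell\ge2$, edge $\ell$ equals $t\,r_\ell/r_{\ell-1}$ for $t\in[-r_{\ell-1},2r_{\ell-1}]$ and is constant beyond this interval. We subtract $K$ from the last edge.

This network takes the value $\tilde y_i$ at $x_i$, and its hidden neuron in layer $\ell$ lies in $[0,r_\ell]$. Its first energy is at most $2n^2r_1^2$, and the others equal $3r_\ell^2/r_{\ell-1}$. By (5), its energies satisfy
$$
\tilde E_\ell\le3n^{2\theta}m_\ell^2/m_{\ell-1}\qquad(1\le\ell\le L).\tag{6}
$$
If $m_1=\dots=m_{L-1}=1$, then $r_\ell\ge1/n$ for $\ell\ge1$. Under the knot condition of (c), applying $S_\delta$ to each edge therefore preserves the fitted values, the ranges and (6).

**Step 2: an accurate fit has a small last-layer penalty.** We may assume $\|u\|_n\le\min(v_0/2,\sigma/4)$, since otherwise there is nothing to prove. The fitted values then have standard deviation at least $v_0/2$, so $o_L\ge v_0$. By (2), all $o_\ell$ are positive. By (4), $\|y-\hat f\|_n^2\ge\sigma^2/4$.

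Multiplying the last layer by $t$ shows that $\|y-t\hat f\|_n^2+t^2\lambda_LE_L$ is minimal at $t=1$. Hence
$$
\lambda_LE_L=\langle\epsilon-u,f_0+u\rangle_n\le n^{-1/3}+(2\sigma+M)\|u\|_n.\tag{7}
$$

**Step 3: comparison.** In cases (a) and (b), we may shrink one hidden layer by a factor $b\le1$. By (3), the function $b^2\lambda_\ell E_\ell+\lambda_{\ell+1}E_{\ell+1}/b$ is minimal over $(0,1]$ at $b=1$. Thus $2\lambda_\ell E_\ell\le\lambda_{\ell+1}E_{\ell+1}$, and the total penalty of the fit is at most $2\lambda_LE_L$.

Take $m_\ell=o_\ell$ for $\ell<L$. This is admissible in case (b), because there $o_\ell\le1$. By (2), (6) and $o_L\ge v_0$, we have $\tilde E_\ell\le Cn^{2\theta}E_\ell$ for every $\ell$, with $C$ independent of $L$. The interpolant therefore has penalty at most $Cn^{2\theta}\lambda_LE_L$.

In case (c), take $m_\ell=1$ for $\ell<L$. Inequality (2) gives $E_L\ge v_0^2/W$. Since the $\lambda_\ell$ are equal, the interpolant again has penalty at most $Cn^{2\theta}\lambda_LE_L$, now with $C$ depending on $L$.

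In all cases, optimality of the fit gives
$$
\sigma^2/4\le\sigma^2/16+Cn^{2\theta}\lambda_LE_L.
$$
With (7), this yields $\|u\|_n\ge cn^{-2\theta}-Cn^{-1/3}$. Since $2\theta\le2/7<1/3$, the theorem follows. ∎

### B.2 Proof of Theorem 3.2

Let $\mathcal U$ be the set of outputs of centred networks with all $E_\ell\le1$. By (2), their neurons lie in $[-W,W]$.

Suppose that corresponding edges of two such networks differ by at most $\eta\le1$ on $[-W,W]$. The largest difference $e_\ell$ between their neurons in layer $\ell$ satisfies $e_0=0$ and $e_\ell\le W\eta+(We_{\ell-1})^{1/2}$. Hence $e_L\le C\eta^q$.

The class $\{g:g(0)=0,\ \mathcal E(g)\le1\}$ has uniform $\eta$-entropy at most $C/\eta$ on $[-W,W]$ (Birman and Solomjak, 1967). So $\mathcal U$ has uniform $\eta$-entropy at most $C\eta^{-1/q}$. Let $\bar\epsilon$ be the mean of the errors and put $\Xi=\sup_{f\in\mathcal U}|\langle\epsilon-\bar\epsilon,f\rangle_n|$. Dudley's entropy bound gives
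$$
\mathbf E\,\Xi\le C\Big(n^{-q}+n^{-1/2}\int_{n^{-q}}^\infty\eta^{-1/(2q)}\,d\eta\Big)\le Cn^{-q}.
$$

By (3), a network with $G>0$ can be rescaled so that $E_1=\dots=E_{L-1}=1$ and $E_L=G^{2/(1+\theta)}$. Every output is therefore a constant plus $G^{1/(1+\theta)}$ times an element of $\mathcal U$. Let $G_0$ be the value of $G$ for a network with output $f_0$. Proposition 2.1(b) gives
$$
\|u\|_n^2+\tau G\le\tau G_0+2|\bar\epsilon|\,\|u\|_n+2\Xi\big(G^{1/(1+\theta)}+G_0^{1/(1+\theta)}\big).
$$
For $\tau=n^{-q}$ we have $\Xi/\tau=O_p(1)$, so $\sup_{G\ge0}(2\Xi G^{1/(1+\theta)}-\tau G)=O_p(\tau)$. Since $\bar\epsilon^2=O_p(1/n)$, we obtain $\|u\|_n^2=O_p(\tau)$. ∎

## Appendix C: The Penalty of a Chain

The proofs for chains use the penalty written in terms of the output, that is, its representation cost in the sense of Ongie and Parhi (2026).

Call a continuous function $f$ on a compact interval *regular* if, for almost every $z$, it has a finite nonzero derivative at every point of $f^{-1}(z)$. These level sets are then finite. For regular $f$ on $[0,1]$, put
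$$
A_f(z)=\sum_{x:\,f(x)=z}|f'(x)|,\qquad J(f)=\int_{\mathbb R}A_f(z)^\theta\,dz.
$$
The sum $A_f$ and the composition rule (9) below appear for piecewise linear maps in Thurston (2016).

We use two classical facts. The first is the area formula (Federer, 1969, 3.1.8 and 3.2.3). If $g$ is continuous, $X_g$ is the set where it has a finite derivative, and $\phi\ge0$ is Borel, then
$$
\int_{X_g}\phi\,|g'|\,dx=\int\sum_{x\in X_g:\,g(x)=z}\phi(x)\,dz.\tag{8}
$$
Absolutely continuous functions map null sets to null sets, so by (8) they are regular. The second is F. Riesz's criterion. If $\sum_i|g(t_{i+1})-g(t_i)|^2/(t_{i+1}-t_i)\le C$ for all partitions, then $g$ is absolutely continuous and $\int g'^2\le C$.

**Lemma C.1.** *The output $f$ of a chain with finite energies is regular, and $J(f)\le G$. Every regular $f$ with $J(f)<\infty$ is the output of a chain with $G=J(f)$. Hence every chain fit minimizes $\|y-f\|_n^2+\tau J(f)$ over regular functions.*

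*Proof.* Let $h$ be regular and $g$ absolutely continuous. The exceptional levels of $h$ have a null image under $g$. The chain rule thus shows that $g\circ h$ is regular, with
$$
A_{g\circ h}(z)=\sum_{t:\,g(t)=z}|g'(t)|\,A_h(t)\quad\text{for almost every }z.\tag{9}
$$
For $0<b<1$, subadditivity of $t\mapsto t^b$, formula (8) and Hölder's inequality give
$$
\int A_{g\circ h}^b\le\int|g'|^{1+b}A_h^b\le\mathcal E(g)^{(1+b)/2}\Big(\int A_h^{2b/(1-b)}\Big)^{(1-b)/2}.
$$
If $b=1/(2^\ell-1)$, then $2b/(1-b)=1/(2^{\ell-1}-1)$. Also $\int A_{g_1}\le\mathcal E(g_1)$ by (8). Induction on the depth gives $J(f)\le G$.

For the converse, constants are trivial. Let $f$ be nonconstant with range $I$, and write $A=A_f$. Then $0<A<\infty$ almost everywhere on $I$, and by (8),
$$
\int_IA^{-1}\le\int\sum_{f(x)=z}|f'(x)|^{-1}\,dz\le1 .
$$
For $1\le\ell\le L$, the function $A^{-\alpha_\ell}\le1+A^{-1}$ therefore has a strictly increasing primitive $\psi_\ell$ on $I$. Take $\psi_L(z)=z$. Set $g_1=\psi_1\circ f$ and $g_\ell=\psi_\ell\circ\psi_{\ell-1}^{-1}$ for $\ell\ge2$, all extended by constants. Their composition is $f$.

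For $\ell\ge2$ and $s<t$, Cauchy–Schwarz and (5) give
$$
(\psi_\ell(t)-\psi_\ell(s))^2\le(\psi_{\ell-1}(t)-\psi_{\ell-1}(s))\int_s^tA^\theta .
$$
By Riesz's criterion, $\mathcal E(g_\ell)\le J(f)$.

The function $g_1$ is regular, and (8), (9) and (5) give $\int_{X_{g_1}}g_1'^2=\int_I\psi_1'^2A=J(f)$. Regularity, the intermediate value theorem and (8) also give $|g_1(t)-g_1(s)|\le\int_{X_{g_1}\cap[s,t]}|g_1'|$. So $g_1$ is absolutely continuous with energy $J(f)$, and $G\le J(f)$. The last assertion follows from Proposition 2.1(b). ∎

## Appendix D: Proofs of Theorems 3.3 and 3.4

Let $f$ be a fit. Write $u=f-f_0$, $f_i=f(x_i)$, $A=A_f$, $J_Z=\int_ZA^\theta$ and $\tau=\kappa n^{-2\theta}$. Constants depend only on $f_0$, $\sigma$ and $L$. Note that $q\le1/4$.

### D.1 The noise and the level crossings

For $v\in\{-1,0,1\}^n$, let $\mu(v)$ be the fraction of nonzero entries and $j(v)$ the number of maximal runs of equal entries. At most $(3en/j)^j$ vectors have $j$ runs. By the Gaussian tail bound and a union bound, all $v$ satisfy
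$$
|\langle\epsilon,v\rangle_n|\le2\sigma\Big\{\mu(v)\frac{j(v)}n\log\frac{3en}{j(v)}\Big\}^{1/2}\le C\mu(v)^{1/2}\Big(\frac{j(v)}n\Big)^{9/20},\tag{10}
$$
except with probability $2\sum_{j=1}^n(j/(3en))^j\to0$. From now on we assume (4) and (10), and the argument is deterministic. Comparison with the zero function gives $\|u\|_n\le C$.

Say that the cell $[x_i,x_{i+1}]$ *crosses* $z$ if $z$ lies strictly between $f_i$ and $f_{i+1}$. Let $N(z)\le n$ be the number of such cells.

Let $Z$ be a Borel set of levels, and let $U\subset[0,1]$ be a Borel set containing every cell that crosses a level in $Z$. Put $\rho(z)=\sum_{x\in U:\,f(x)=z}|f'(x)|^{-1}$. By (8), $\int\rho\le|U|$. Each crossing cell contains its own point of $f^{-1}(z)$, so Cauchy–Schwarz gives $N^2\le A\rho$ almost everywhere on $Z$. Since $q/2=\theta(1-q/2)$, Hölder's inequality yields
$$
\int_ZN^q\le J_Z^{1-q/2}\,|U|^{q/2}.\tag{11}
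$$

We also have $n^{-q}=(\tau/\kappa)^{1-q/2}$. For $0\le\bar\mu\le1$, it follows that
$$
\bar\mu^{1/2}\int_Z(N/n)^{9/20}\le\bar\mu^{2q}n^{-q}J_Z^{1-q/2}=(\tau J_Z)^{1-q/2}(\kappa^{-1/\theta}\bar\mu^4)^{q/2}.
$$
By Young's inequality, for each constant $C_0$ there is $C$ such that
$$
C_0\,\bar\mu^{1/2}\int_Z(N/n)^{9/20}\le\tfrac12\tau J_Z+C\kappa^{-1/\theta}\bar\mu^4.\tag{12}
$$

### D.2 A basic inequality

This subsection applies to the targets of both theorems. Put $a=(f_0')^\theta$, so that $J(f_0)=\int_0^1af_0'$ by (8). Define
$$
a^*(z)=\max_{x:\,f(x)=z}a(x),\qquad\Gamma=J(f_0)-\int a^*(z)\,dz,\qquad Z=\{z:A(z)^\theta>4\max a\},
$$
with $a^*=0$ outside the range of $f$.

**The penalty.** Let
$$
F(z)=A(z)^\theta+\theta\sum_{x:\,f(x)=z}\frac{f_0'(x)^{1+\theta}}{|f'(x)|}.
$$
By (8), $\int F\le J(f)+\theta J(f_0)$. For almost every $z$ and each $x\in f^{-1}(z)$, the weighted arithmetic–geometric mean inequality gives
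$$
F(z)\ge|f'(x)|^\theta+\theta f_0'(x)^{1+\theta}/|f'(x)|\ge(1+\theta)a(x).
$$
On $Z$ we have the stronger bound $F\ge A^\theta\ge\frac12A^\theta+(1+\theta)a^*$. Integration gives
$$
J(f)-J(f_0)\ge\tfrac12J_Z-(1+\theta)\Gamma.\tag{13}
$$

**The noise.** Let $v_z$ have entries $1\{f_i>z\}-1\{f_0(x_i)>z\}$, and put $\bar\mu=\sup_z\mu(v_z)$. Then $u=\int v_z\,dz$ at the design points, and $j(v_z)\le N(z)+2$ for almost every $z$. By (10),
$$
2\langle\epsilon,u\rangle_n\le C\bar\mu^{1/2}\int(N/n)^{9/20}dz+Cn^{-9/20}\int\mu(v_z)^{1/2}dz .
$$
In the first integral, the part over $Z$ is bounded by (12). Off $Z$, the function $A$ is bounded. Taking $U=[0,1]$, we get $N^{9/20}\le N^2\le C\rho$ there, so this part contributes at most $C\bar\mu^{1/2}n^{-9/20}$.

In the second integral, the levels within distance one of the range of $f_0$ contribute at most $C\bar\mu^{1/2}$. At distance $t\ge1$ we have $\mu(v_z)\le\|u\|_n^2/t^2$, and $\mu(v_z)=0$ if $t>\sqrt n\|u\|_n$. These levels contribute at most $C\|u\|_n\log n$.

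Lemma C.1 gives $\|u\|_n^2+\tau\{J(f)-J(f_0)\}\le2\langle\epsilon,u\rangle_n$. Inserting (13), the terms in $J_Z$ cancel, and
$$
\|u\|_n^2\le(1+\theta)\tau\Gamma+C\kappa^{-1/\theta}\bar\mu^4+Cn^{-9/20}\big(\bar\mu^{1/2}+\|u\|_n\log n\big).\tag{14}
$$

### D.3 Proof of Theorem 3.3

**Step 1: small $\kappa$.** By (6), the interpolant of Appendix B has $G\le3n^{2\theta}(2K)^{1+\theta}\le12K^2n^{2\theta}$. Put $\kappa_0=\sigma^2/(96K^2)$. If $\kappa\le\kappa_0$, then
$$
\|y-f\|_n^2\le\sigma^2/16+\sigma^2/8=3\sigma^2/16 .
$$
By (4), $\|u\|_n\ge\sigma/4$. This proves (a). In the remaining steps $\kappa\ge\kappa_0$, so $\tau\ge\kappa_0n^{-2/7}$.

**Step 2: localization.** Let $\beta=\min f_0'$, and let $s\ge\max(\|u\|_n^{2/3},1/n)$. Call $x_i$ *good* if $|u(x_i)|\le s$. By Chebyshev's inequality, at most $ns$ design points are not good. A closed subinterval of $[0,1]$ of length $3s$ contains at least $3ns-1>ns$ design points, so it contains a good one.

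At a good point, $v_z$ can be nonzero only if $|f_0(x_i)-z|\le s$. At most $2ns/\beta+1$ design points satisfy this. Hence $\bar\mu\le Cs$.

Next let $z=f_0(\xi)$, where $\xi$ is at distance at least $s'=(2/\beta+3)s$ from $0$ and $1$. There is a good point in $[\xi+2s/\beta,\ \xi+s']$, and $f>z$ there. Likewise $f<z$ at a point of $[\xi-s',\ \xi-2s/\beta]$. So $f$ takes the value $z$ within distance $s'$ of $\xi$. Since $a$ is Lipschitz, $a^*(z)\ge a(\xi)-Cs$. The remaining levels of $f_0$ have measure at most $Cs$, and $J(f_0)=\int a(f_0^{-1}(z))\,dz$. Hence $\Gamma\le Cs$.

**Step 3: upper bounds.** Take $s=\|u\|_n^{2/3}\le C$. If $s^2\le\tau$, then $\|u\|_n^2\le\tau^{3/2}$. Otherwise $s\ge1/n$ for large $n$, and (14) and Step 2 give
$$
s^3\le C\tau s+C\kappa^{-1/\theta}s^4+Cs^{1/2}n^{-9/20}\log n .
$$
Because $5/14<9/20$, we have $n^{-9/20}\log n\le\tau^{5/4}\le\tau s^{1/2}$ for large $n$. So $s^3\le C_1\tau s+C_1\kappa^{-1/\theta}s^4$ for a constant $C_1\ge1$. In either case,
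$$
s^2\le2C_1\tau\qquad\text{or}\qquad s\ge\kappa^{1/\theta}/(2C_1).
$$
This is the alternative in (b), apart from its lower bound. Since $s\le C$, the second case is impossible when $\kappa$ is at least a suitable constant $\kappa_1>\kappa_0$. Together with $\|u\|_n\le C$, this gives the upper bound in (c).

**Step 4: lower bounds.** Now take $s=\gamma\min(\tau,1)^{1/2}$ for a small constant $\gamma>0$, and suppose that $\|u\|_n^2\le s^3$. For large $n$, Step 2 applies, and the constants below do not depend on $\gamma$.

Let $z^*=\max_if_i$. Good points near the two ends show that $z^*\ge f_0(1)-Cs$ and $\min_if_i\le f_0(0)+Cs$. For small $\gamma$, it follows that $\min_if_i<z^*-s$.

In this step let $Z=(z^*-s,z^*)$. Then $N\ge1$ almost everywhere on $Z$. A good point with $f_i>z^*-s$ lies within $Cs$ of $1$, so at most $Cns$ design points have $f_i>z^*-s$. The cells that cross a level in $Z$ therefore have total length at most $Cs$. By (11), $s\le J_Z^{1-q/2}(Cs)^{q/2}$, that is,
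$$
J_Z\ge cs .
$$

Compare $f$ with its truncation $\tilde f=\min(f,z^*-s)$. This function is regular, and $J(\tilde f)\le J(f)-J_Z$. The difference $e=f-\tilde f$ satisfies $\|e\|_n^2\le Cs^3$. By Lemma C.1,
$$
\tau J_Z\le2\langle\epsilon-u,e\rangle_n+\|e\|_n^2\le2\langle\epsilon,e\rangle_n+Cs^3 .
$$
We have $e_i=\int_Z1\{f_i>z\}\,dz$. For almost every $z\in Z$, this indicator vector has $\mu\le\min(Cs,1)$ and $N(z)+1\le2N(z)$ runs. By (10) and (12),
$$
2\langle\epsilon,e\rangle_n\le\tfrac12\tau J_Z+C\kappa_0^{-1/\theta}s^4 .
$$
The last three displays give $c\tau s\le Cs^3$, and hence $\tau\le C\gamma^2\tau$. This is false for small $\gamma$. Thus $\|u\|_n^2\ge\gamma^3\min(\tau,1)^{3/2}$, which completes (b) and (c). ∎

### D.4 Proof of Theorem 3.4

Here $a(x)=\exp\{-\theta/(x(1-x))\}$ is Lipschitz and unimodal, and it vanishes at $0$ and $1$. For $0<t<\max a$, the set $I_t=\{a>t\}$ is an interval. Fubini's theorem gives
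$$
\Gamma=\int_0^{\max a}\big(|f_0(I_t)|-|f(I_t)|\big)\,dt .
$$
If $I_t$ contains no design point, the integrand is at most $C/n$. Otherwise it is at most $C/n+|u(x_i)|+|u(x_{i'})|$, where $x_i$ and $x_{i'}$ are the first and last design points in $I_t$. Since $a$ is Lipschitz and vanishes at the endpoints, a given design point is first or last only for a set of $t$ of measure at most $C/n$. Hence $\Gamma\le C(\|u\|_n+1/n)$.

Using $\bar\mu\le1$ in (14), we obtain
$$
\|u\|_n^2\le C\big(\tau^2+\kappa^{-1/\theta}+n^{-9/20}\log n\big).
$$
For $\tau=n^{-2/(2^L+1)}$, we have $\kappa^{-1/\theta}=n^{-2}\tau^{1-2^L}=\tau^2$. The last term is negligible because $4/(2^L+1)\le4/9<9/20$. ∎

## Appendix E: Proof of Theorem 4.1

**Part (a).** Let $h_\ell=g_\ell\circ\dots\circ g_1$, with $h_0(x)=x$. Put $v_i=h_L(x_i)$ and $\Delta_{\ell i}=|h_\ell(x_{i+1})-h_\ell(x_i)|$. In the sums below, $i$ ranges over the indices with $\Delta_{Li}>0$, for which all $\Delta_{\ell i}$ are positive.

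In an ordered chain, the intervals $[h_{\ell-1}(x_i),h_{\ell-1}(x_{i+1})]$ do not overlap. Cauchy–Schwarz thus gives $E_\ell\ge\sum_i\Delta_{\ell i}^2/\Delta_{\ell-1,i}$. By Hölder's inequality and telescoping,
$$
G\ge\sum_i\prod_{\ell=1}^L\big(\Delta_{\ell i}^2/\Delta_{\ell-1,i}\big)^{\omega_\ell}=n^\theta\sum_i\Delta_{Li}^{1+\theta}=Q(v).
$$
Conversely, given $v$, choose hidden increments $\Delta_{\ell i}=n^{-1}(n\Delta_{Li})^{(1+\theta)(1-2^{-\ell})}$ and piecewise linear edges. Then every $E_\ell$ equals $Q(v)$. The rescaling (3) preserves monotonicity, so the least penalty of an ordered chain with values $v$ is $\tau Q(v)$.

**A decomposition of the noise.** We use a piecewise linear approximation of Brownian motion of the kind studied by Lifshits and Setterqvist (2015). Write $\epsilon_i=\sigma\{\mathbb B(i)-\mathbb B(i-1)\}$ for a standard Brownian motion $\mathbb B$, and fix $1\le t\le\sqrt n$. Let $T_0=0$, and let $T_j$ be the first time after $T_{j-1}$ at which $|\mathbb B-\mathbb B(T_{j-1})|=t$. Let $\tilde{\mathbb B}$ interpolate $\mathbb B$ linearly at these times, so that $|\mathbb B-\tilde{\mathbb B}|\le2t$. Put $\eta_i=\tilde{\mathbb B}(i)-\tilde{\mathbb B}(i-1)$ and $R=\min\{j:T_j\ge n\}$.

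The expected exit time from an interval of length $2t$ is at most $t^2$, so Wald's identity gives $t^2\,\mathbf ER=\mathbf ET_R\le n+t^2$. The quantity $\mathbf E(t^2/T_1)$ is a finite absolute constant. A second use of Wald's identity gives
$$
\mathbf E\|\eta\|_n^2\le\frac1n\,\mathbf E\sum_{j\le R}\frac{t^2}{T_j-T_{j-1}}\le Ct^{-2}.
$$
Write $\mathrm{TV}(e)=\sum_i|e_{i+1}-e_i|$. Summation by parts and $|e_n|\le\|e\|_n+\mathrm{TV}(e)$ give, for every vector $e$,
$$
\langle\epsilon,e\rangle_n\le\sigma\big(\|\eta\|_n+2t/n\big)\|e\|_n+(4\sigma t/n)\,\mathrm{TV}(e).\tag{15}
$$

**An oracle inequality.** Let $1\le V\le n$, $t=(n/V)^{1/3}$ and $\tau=8\sigma tV^{-\theta}/n$. Let $v$ be a fixed vector with $Q(v)\le V^{1+\theta}$, and put $e=\hat f-v$. Hölder's inequality gives $\mathrm{TV}\le Q^{1/(1+\theta)}$, so $\mathrm{TV}(e)\le2V+V^{-\theta}Q(\hat f)$.

Compare $\hat f$ with $v$ in (a) and apply (15). The terms in $Q(\hat f)$ cancel, leaving
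$$
\|\hat f-f_0\|_n^2\le\|v-f_0\|_n^2+24\sigma tV/n+2\sigma\big(\|\eta\|_n+2t/n\big)\|e\|_n .
$$
Now $\|e\|_n\le\|\hat f-f_0\|_n+\|v-f_0\|_n$ and $tV/n=t^{-2}=(V/n)^{2/3}$. Therefore
$$
\mathbf E\|\hat f-f_0\|_n^2\le C\big\{\|v-f_0\|_n^2+(V/n)^{2/3}\big\},\tag{16}
$$
where $C$ depends only on $\sigma$.

**Part (b).** Jensen's inequality gives $Q(f_0)\le\int_0^1|f_0'|^{1+\theta}\le1$. Take $v=f_0$ and $V=1$ in (16).

**Part (c).** Let $m=\lceil n^{1-2/(3+q)}\rceil$. Let $v_i$ be the average of $f_0(x_i),\dots,f_0(x_{i+m-1})$, where the sequence is continued by its last value. Then $\|v-f_0\|_n^2\le m/n$, $\mathrm{TV}(v)\le1$ and $|v_{i+1}-v_i|\le1/m$. Hence $Q(v)\le(n/m)^\theta$. With $V=(n/m)^{q/2}$, both terms in (16) are at most $Cn^{-2/(3+q)}$. ∎

## References

Bagrow, J. (2026). KANs need curvature: penalties for compositional smoothness. arXiv:2605.02190.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields* 97, 113–150.

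Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* 2, 295–317.

Chen, Y., Zhong, W. and Ma, P. (2026). Wahkon: a statistically principled deep RKHS superposition network. arXiv:2605.14041.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics* 26, 879–921.

Eilers, P. H. C. and Marx, B. D. (1996). Flexible smoothing with B-splines and penalties. *Statistical Science* 11, 89–121.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

Hoff, P. D. (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Computational Statistics & Data Analysis* 115, 186–198.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics* 35, 2589–2619.

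Hung, N. Y.-T., Lin, L.-H. and Calhoun, V. D. (2025). Deep P-Spline: theory, fast tuning, and application. arXiv:2501.01376.

Kur, G. and Rakhlin, A. (2021). On the minimal error of empirical risk minimization. *Conference on Learning Theory*.

Li, Y. and Ruppert, D. (2008). On the asymptotics of penalized splines. *Biometrika* 95, 415–436.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications* 125, 401–427.

Liu, W., Chatzi, E. and Lai, Z. (2025). On the rate of convergence of Kolmogorov–Arnold network regression estimators. arXiv:2509.19830.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics* 25, 387–413.

Mohammadigohari, M. (2026). Variation Brownian kernel ladders. arXiv:2608.13882.

Ongie, G. and Parhi, R. (2026). Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.

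Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48, 1875–1897.

Thurston, D. P. (2016). Elastic graphs. arXiv:1607.00340.

Zhang, K. and Wang, Y.-X. (2023). Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? *International Conference on Learning Representations*.
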